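# Sharp Spectral Comparison for Neural Tangent Kernels with Physics-Informed Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential operator $\mathcal T$ in the loss replaces the neural tangent kernel (NTK) $K$, with eigenvalues $\lambda_j$, by $\mathcal T_x\mathcal T_{x'}K$, with eigenvalues $\mu_j$. Gan, Li, Lin and Shi state that $\mu_j\ge c\lambda_j$ when $\mathcal T$ is symmetric and coercive. We disprove this inequality and establish a replacement with an optimal gain. On a ball centered at the origin of $\mathbb R^d$, $d\ge2$, every elliptic or constant-coefficient operator of order $k$ satisfies $\mu_j\ge c\,j^{2k/d}\lambda_{Mj}$, with $c$ and $M$ independent of the activation and the depth. On every bounded convex domain, an elliptic operator lowers the decay exponent by at least $2k/d$. Three examples show that $2k/d$ cannot be increased, that a symmetric coercive operator can turn polynomial decay into superpolynomial decay, and that $M=1$ fails for the Laplacian and a generic smooth activation.

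## 1 Introduction

Physics-informed neural networks (PINNs) [2] solve a differential equation by minimizing its residual. Their training suffers from spectral bias [3, 4]: some components of the error decrease much more slowly than others. For wide networks, the rates are the eigenvalues of the NTK [5]. It is therefore natural to ask how the differential operator changes these eigenvalues.

Gan, Li, Lin and Shi [1] study the loss
$$\mathcal L(u;\mathcal T)=\frac1{2n}\sum_{i=1}^n\big(\mathcal Tu(x_i)-f_i\big)^2$$
on a bounded convex domain $\mathcal X$. They identify its NTK as $\mathcal T_x\mathcal T_{x'}K$, where $K$ is the NTK of the ordinary square loss. Let $\mu_j$ and $\lambda_j$ be the eigenvalues of these two kernels on $L^2(\mathcal X)$. Lemma 3.10 of [1] assumes that all $\mu_j$ are positive, that $\mathcal T$ is symmetric on $C_0^\infty(\mathcal X)$, and that $\|v\|_{L^2}\le C_{\mathcal T}\|\mathcal Tv\|_{L^2}$ on that space. It concludes that
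$$\lambda_j\le C_{\mathcal T}^2\,\mu_j\qquad\text{for all }j. \tag{1}$$
The experiments in [1] suggest more, namely that the decay becomes slower as the order of $\mathcal T$ grows.

Quantitative results are available in special settings. If $\mathcal T$ and $K$ share an eigenbasis, each eigenvalue is multiplied by the square of the corresponding eigenvalue of $\mathcal T$ [6]. The competition between the biases of the network and of the operator is examined in [7]. Jin and Wu bound the extreme eigenvalues of Gram matrices for the Poisson equation [8] and compute decay rates on the sphere for symmetric operators [9]. Both computations concern shallow networks activated by a power of ReLU. On a domain there is in general no common eigenbasis, and the spectrum depends strongly on the activation even on the sphere [10].

In this paper we compare the two spectra without computing either of them. On a ball, for every activation and depth, we show that all elliptic or constant-coefficient operators of order $k$ have the same spectrum as the Sobolev loss $\|u\|_{H^k}^2$, up to constant factors in the value and in the index. This gives $\mu_j\ge c\,j^{2k/d}\lambda_{Mj}$, for the heat and wave operators as well as for the Laplacian. For elliptic operators we prove the corresponding statement about decay exponents on every bounded convex domain.

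We also show that (1) is false. Its proof in [1] restricts a supremum to functions $\mathcal Tv$ with $v\in C_0^\infty(\mathcal X)$. These are orthogonal to every $L^2$ solution of $\mathcal Tu=0$, so they need not be dense. A valid argument must show that the NTK is not concentrated near such solutions. We obtain this from a monotonicity of the NTK in the spherical degree, which for dot-product kernels on the sphere comes from the eigenvalue formula of [11]. We also use that rotated operators have the same spectrum, as in [9], and we compare domains by rotating them, as in [12].

Section 2 fixes the setting and describes the structure of the NTK. Section 3 proves the lower bounds. Section 4 constructs the examples that limit further improvement, and Section 5 concludes.

## 2 Preliminary

Throughout, $d\ge2$, $k\ge1$, and $\mathcal X\subset\mathbb R^d$ is a bounded convex domain. The operator $\mathcal T=\sum_{|\alpha|\le k}a_\alpha D^\alpha$ has real coefficients in $C^0(\overline{\mathcal X})$ and principal symbol $p(x,\xi)=\sum_{|\alpha|=k}a_\alpha(x)\xi^\alpha$. It is *elliptic* if $p(x,\xi)\ne0$ for all $x\in\overline{\mathcal X}$ and $\xi\neq0$. Positive constants $c,C$ may change from line to line.

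### 2.1 Function Spaces and Quadratic Forms

We use the rotation-invariant Sobolev norm $\|u\|_{k,U}^2=\sum_{a\le k}\|\nabla^au\|^2_{L^2(U)}$, and omit $U$ when $U=\mathcal X$. We write $x=r\theta$ and $x'=r'\theta'$ with $\theta,\theta'\in\mathbb S^{d-1}$, and put
$$t=\langle\theta,\theta'\rangle,\qquad E=x\cdot\nabla=r\partial_r .$$
For a radial function $g$ and $0<h\le1$, define
$$G_h[g]=r^{-2k}\sum_{a=0}^kh^{2(a-k)}|E^ag|^2 .$$
The operator $r^{|\alpha|}D^\alpha$ is a sum of products of $E^a$ with differential operators on the sphere of order at most $|\alpha|-a$. Hence, if the derivatives of $\phi(\theta)$ of each order $i\le k$ are bounded by $Ah^{-i}$ at $\theta$, then
$$\sum_{|\alpha|\le k}|D^\alpha(g\phi)|^2\le CA^2G_h[g]\qquad\text{at }r\theta\in\mathcal X. \tag{2}$$
The same holds in mean square over $\theta$.

For a compact symmetric quadratic form $Q$ on a Hilbert space $H$, let $\mathcal N(\varepsilon;Q,H)$ be the number of its eigenvalues above $\varepsilon>0$. If $Q\ge0$, let $S_q(Q,H)$ be the sum of their $q$-th powers. For an operator $A$ with singular values $s_j(A)$, put $S_q(A)=\sum_js_j(A)^{2q}$. We write $H(K)$ for the reproducing kernel Hilbert space of $K$, and $K_1\preceq K_2$ if $K_2-K_1$ is positive semidefinite. We use the following standard facts.

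* **(F1)** By the min-max principle, $\mathcal N$ is monotone in $Q$. It does not increase under pullback by a contraction, and it drops by at most $m$ on a subspace of codimension $m$. Also, $\mathcal N(\varepsilon_1+\varepsilon_2;Q_1+Q_2)\le\mathcal N(\varepsilon_1;Q_1)+\mathcal N(\varepsilon_2;Q_2)$.
* **(F2)** $s_{2j-1}(A+B)\le s_j(A)+s_j(B)$ and $s_{2j-1}(AB)\le s_j(A)s_j(B)$.
* **(F3)** If $K_1\preceq K_2$, then $H(K_1)\subset H(K_2)$ contractively. The space of a product of kernels in separate variables is the tensor product of their spaces [13].
* **(F4)** For $0<q\le1$ and compact $A,B\ge0$, we have $\operatorname{tr}(A+B)^q\le\operatorname{tr}A^q+\operatorname{tr}B^q$ [14]. Thus $S_q$ is subadditive in the form and over the blocks of an operator matrix, and $S_q(A-B)\le2S_q(A)+2S_q(B)$ for all compact $A,B$.

For a system $\mathcal D$ of differential operators, the form $\|\mathcal Du\|_0^2$ on $H(K)$ has the same nonzero eigenvalues as the integral operator with kernel $\mathcal D_x\mathcal D_{x'}K$. For such forms, (F4) also makes $S_q$ subadditive in $K$.

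### 2.2 Settings of Neural Network

We take the activation class used in [1] for operators of order $k$.

**Assumption 1.** $\sigma\in C^{k+2}(\mathbb R)$, and its derivatives up to order $k+2$ grow at most polynomially.

Let $b\ge0$ be the bias variance. The NTK with $L$ hidden layers is $K=K^{\rm NT}_{L+1}$, where $K_1^{\rm RF}=K_1^{\rm NT}=\langle x,x'\rangle+b$ and
$$K^{\rm RF}_{l+1}=\mathbb E\big[\sigma(Z_l(x))\sigma(Z_l(x'))\big]+b,\qquad K^{\rm NT}_{l+1}=K^{\rm RF}_{l+1}+K_l^{\rm NT}\,\mathbb E\big[\sigma'(Z_l(x))\sigma'(Z_l(x'))\big].$$
Here $Z_l$ is a centered Gaussian process with covariance $K_l^{\rm RF}$. The network of [1] has $b=0$.

### 2.3 Structure of the NTK

Call a kernel *admissible* if $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ for a $C^{k+1}$ map $\Phi$ from $\mathbb R^d$ to a Hilbert space, and
$$K(x,x')=\sum_{n\ge0}\kappa_n(r,r')\,t^n\qquad(r,r'>0) \tag{3}$$
with positive semidefinite kernels $\kappa_n$. Such expansions are familiar for neural kernels [15, 16] and for isotropic kernels that are valid in all dimensions [17]. The next lemma is proved in Appendix A.

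**Lemma 2.1.** *Under Assumption 1, the NTK is admissible for every $L$ and $b$.*

For admissible $K$, the space $H=H(K)$ embeds boundedly in $C^{k+1}(\overline{\mathcal X})$. Let $\lambda_j,\mu_j,\nu_j$ be the nonincreasing eigenvalues on $H$ of the forms
$$\|u\|_0^2,\qquad Q(u)=\|\mathcal Tu\|_0^2,\qquad\Sigma(u)=\|u\|_k^2 .$$
These sequences are summable. The first two are those of (1), and $\nu_j$ is the spectrum for the Sobolev loss. The embedding $H^k(\mathcal X)\to L^2(\mathcal X)$ has singular values $O(j^{-k/d})$ [18, §3.3]. By (F1) and (F2),
$$\mu_j\le C\nu_j,\qquad \nu_j\ge c\,j^{2k/d}\lambda_{2j}, \tag{4}$$
with constants independent of $K$.

Let $Y_{\ell m}$, $1\le m\le d_\ell$, be real spherical harmonics of degree $\ell$, orthonormal for the uniform probability measure. Then $\sum_mY_{\ell m}(\theta)Y_{\ell m}(\theta')=d_\ell P_\ell(t)$, where $P_\ell$ is the Gegenbauer polynomial with $P_\ell(1)=1$.

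**Lemma 2.2.** *Let $K$ be admissible.*

*(a) $H$ is an orthogonal sum $\bigoplus_{\ell,m}H_\ell Y_{\ell m}$, where the $H_\ell$ are Hilbert spaces of radial functions and $H_{\ell+2}\subset H_\ell$ contractively.*

*(b) If $\ell>k$ and $g\in H_\ell$, then $G_h[g]$ is bounded on $\mathcal X\setminus\{0\}$.*

*(c) If $1\le n\le n'\le3n$ and $n'-n$ is even, then $t^n\preceq e^dt^{n'}$.*

*Proof.* The Funk–Hecke formula gives $t^n=\sum_\ell\pi_{n,\ell}d_\ell P_\ell(t)$, where
$$\pi_{n,\ell}=\frac{\Gamma(d/2)\,n!}{2^n\,\Gamma\big(\frac{n-\ell}2+1\big)\Gamma\big(\frac{n+\ell+d}2\big)}$$
if $n-\ell$ is even and nonnegative, and $\pi_{n,\ell}=0$ otherwise (see [11]). In the first case,
$$\frac{\pi_{n,\ell+2}}{\pi_{n,\ell}}=\frac{n-\ell}{n+\ell+d}\le1,\qquad\frac{\pi_{n+2,\ell}}{\pi_{n,\ell}}=\frac{(n+1)(n+2)}{(n+2)(n+d)-\ell(\ell+d-2)}\ge\frac{n+1}{n+d}.$$
Let $H_\ell$ be the space of the kernel $\sum_n\pi_{n,\ell}\kappa_n$. The first inequality and (F3) give (a). At most $n$ applications of the second give (c).

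For (b), put $u=gY_{\ell m}$. Then $g(r)=\int u(r\theta)Y_{\ell m}(\theta)\,d\theta$ is $C^{k+1}$ up to $r=0$. Its derivatives of order at most $k$ vanish there, because $Y_{\ell m}$ is orthogonal to polynomials of degree at most $k$. ∎

## 3 Main Results

In this section we reverse the first inequality in (4). On a ball we do so for individual eigenvalues, and on a general convex domain for decay exponents.

### 3.1 Lower bound on a ball

Let $\mathcal X=\{|x|<R\}$.

**Condition 3.1.** For every $r\in[0,R]$, there is a unit vector $\theta$ with $p(r\theta,\theta)\ne0$, and there are orthogonal unit vectors $\theta',\xi$ with $p(r\theta',\xi)\ne0$.

This holds for every elliptic operator and for every operator with a nonzero constant principal part.

**Theorem 3.2.** *Under Condition 3.1, there are $c,C>0$ and an integer $M$, depending only on $\mathcal T$ and the ball, such that for every admissible kernel and every $j\ge1$,*
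$$c\,\nu_{Mj}\le\mu_j\le C\nu_j\qquad\text{and}\qquad\mu_j\ge c\,j^{2k/d}\lambda_{Mj}.$$

Rotation invariance alone would not suffice. The kernel $\int_{\mathbb S^{d-1}}\cos\langle\xi,x-x'\rangle\,d\xi$ has infinite rank and is annihilated by $\Delta+1$.

The idea is that $\mathcal T$ may annihilate $gY_{\ell m}$, but it cannot be small on the same profile $g$ at $k+1$ separated degrees. Lemma 2.2(a) makes the lower degrees available at no cost in norm. Define
$$\bar Q_\ell(g)=\frac1{d_\ell}\sum_m\|\mathcal T(gY_{\ell m})\|_0^2,\qquad \ell_i=\ell-2i\Big\lfloor\frac\ell{4k}\Big\rfloor\quad(0\le i\le k).$$

**Proposition 3.3.** *Under Condition 3.1, there are $\ell_*\ge4k$ and $c>0$, independent of $K$, such that for $\ell\ge\ell_*$ and $g\in H_\ell$,*
$$\sum_{i=0}^k\bar Q_{\ell_i}(g)\ge c\int_{\mathcal X}G_{1/\ell}[g].$$

*Proof.* Fix $g$ and $x\ne0$, and put $\Lambda_n=n(n+d-2)$. For every degree $n$,
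$$\frac1{d_n}\sum_m|\mathcal T(gY_{nm})(x)|^2=\mathcal T_x\mathcal T_{x'}\big[g(r)g(r')P_n(t)\big]\Big|_{x'=x}. \tag{5}$$
Differentiating $(1-t^2)P_n''-(d-1)tP_n'+\Lambda_nP_n=0$ at $t=1$ gives
$$P_n(t)=\sum_{a\ge0}\frac{(t-1)^a}{a!}\prod_{i<a}\frac{\Lambda_n-\Lambda_i}{d-1+2i}.$$
Since $t-1=-|\theta-\theta'|^2/2$ vanishes to second order on the diagonal, terms with $a>k$ do not contribute to (5). Therefore (5) equals $F(\Lambda_n)$ for a single polynomial $F$ of degree at most $k$. Taking $n=0$ shows that $F(0)=|\mathcal Tg(x)|^2$.

We next compute the coefficient of $\Lambda^k$. For increments $v,v'$ of the two variables at $(x,x)$, the leading Taylor term of $(t-1)^k$ is $\big(-|\Pi(v-v')|^2/2r^2\big)^k$, where $\Pi$ projects onto $\theta^\perp$. Moreover, $|\Pi v|^{2k}$ is a positive multiple of the average of $\langle\xi,v\rangle^{2k}$ over unit vectors $\xi\perp\theta$. The coefficient of $\Lambda^k$ is thus
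$$c_{d,k}\,r^{-2k}g(r)^2\,\tau(r,\theta),\qquad \tau(r,\theta)=\operatorname*{avg}_{\xi\perp\theta,\ |\xi|=1}p(r\theta,\xi)^2,\qquad c_{d,k}>0 .$$

For $\ell\ge4k$, the nodes $\Lambda_{\ell_i}/\ell^2$ are bounded and uniformly separated, and $F(\Lambda_{\ell_i})\ge0$. Lagrange interpolation gives
$$|\mathcal Tg(x)|^2+\ell^{2k}r^{-2k}g(r)^2\tau(r,\theta)\le C\sum_iF(\Lambda_{\ell_i}). \tag{6}$$
Also, $r^k\mathcal Tg=p(x,\theta)E^kg+O(\sum_{a<k}|E^ag|)$. By Condition 3.1 and compactness, the averages over $\theta$ of $p(r\theta,\theta)^2$ and $\tau(r,\theta)$ are bounded below uniformly in $r$.

Put $I_a=\int_{\mathcal X}r^{-2k}|E^ag|^2$, which is finite by Lemma 2.2(b). Integrating (6), we obtain
$$I_k+\ell^{2k}I_0\le C\sum_i\bar Q_{\ell_i}(g)+C\sum_{a<k}I_a .$$
The one-dimensional interpolation inequality, applied on unit intervals of $\log r$, gives $\ell^{2(k-a)}I_a\le C(I_k+\ell^{2k}I_0)$. For large $\ell$ this absorbs the last sum and proves the claim. ∎

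*Proof of Theorem 3.2.* Let $\bar Q(u)=\int Q(u\circ O)\,dO$, with Haar probability measure on $O(d)$. By Schur orthogonality, the summands $H_\ell Y_{\ell m}$ are mutually orthogonal for both $\bar Q$ and $\Sigma$. On a summand, these forms equal $\bar Q_\ell(g)$ and $\Sigma_\ell(g):=\|gY_{\ell m}\|_k^2$, independently of $m$. For $\delta>0$, put
$$Q'=\bar Q-\delta\Sigma,\qquad Q'_\ell=\bar Q_\ell-\delta\Sigma_\ell .$$

*High degrees.* Let $\ell\ge\ell_*$ and $g\in H_\ell$. By (2), $\Sigma_{\ell_i}(g)\le C\int G_{1/\ell}[g]$ for every $i$. For small $\delta$, Proposition 3.3 therefore gives $\Sigma_\ell\le C\sum_iQ'_{\ell_i}$ on $H_\ell$. Since $H_\ell\subset H_{\ell_i}$ contractively,
$$\mathcal N(C\varepsilon;\Sigma_\ell,H_\ell)\le\sum_i\mathcal N(\varepsilon;Q'_{\ell_i},H_{\ell_i}). \tag{7}$$

*Low degrees.* For $\ell<\ell_*$ and $u=gY_{\ell m}\in H$, we claim that
$$\|u\|_k^2\le C\bar Q(u)+C\|u\|_{k-1}^2. \tag{8}$$
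Take a smooth radial cutoff $\chi$ supported in $\{r<r_0\}$ and equal to $1$ on $\{r\le r_0/2\}$, and put $v=\chi u$. Since $p(0,\cdot)\not\equiv0$, Plancherel's theorem gives
$$\int\|p(0,D)(v\circ O)\|_0^2\,dO=c\|\nabla^kv\|_0^2 .$$
For small fixed $r_0$, continuity of the coefficients yields
$$\|v\|_k^2\le C\bar Q(v)+C\|v\|_{k-1}^2\le C\bar Q(u)+C\|u\|_{k-1}^2 .$$
On $\{r\ge r_0/2\}$ we have $\mathcal T(gY_{\ell m})=p(x,\theta)Y_{\ell m}\partial_r^kg+O(\sum_{a<k}|\partial_r^ag|)$. Averaging the square over $m$ and $\theta$ bounds $\int_{r_0/2}^R|\partial_r^kg|^2dr$ by the right side of (8). This proves (8).

The embedding $H^k(\mathcal X)\to H^{k-1}(\mathcal X)$ is compact. Hence the last term of (8) is at most $\frac12\|u\|_k^2$ on a fixed subspace of finite codimension in $H^k(\mathcal X)$. For small $\delta$, we conclude that
$$\mathcal N(C\varepsilon;\Sigma_\ell,H_\ell)\le\mathcal N(\varepsilon;Q'_\ell,H_\ell)+C\qquad(\ell<\ell_*). \tag{9}$$

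*Summation.* Fix such a $\delta$. Each map $\ell\mapsto\ell_i$ has fibers of bounded size, and $d_\ell\le Cd_{\ell_i}$ because $\ell_i\ge\ell/2$. Multiplying (7) and (9) by $d_\ell$ and summing gives
$$\mathcal N(C\varepsilon;\Sigma,H)\le C+C\mathcal N(\varepsilon;Q',H).$$
The coefficients of $u\mapsto(\mathcal T(u\circ O))\circ O^{-1}$ depend continuously on $O$ in the uniform norm. A Riemann sum therefore provides $O_1,\dots,O_n$ and positive weights $w_i$ of sum one, all independent of $K$, with
$$Q'(u)\le\sum_iw_iQ(u\circ O_i).$$
Each $O_i$ acts unitarily on $H$, so $\mathcal N(\varepsilon;Q',H)\le n\mathcal N(\varepsilon;Q,H)$. Thus, for an integer $M_1$,
$$\mathcal N(C\varepsilon;\Sigma,H)\le M_1\big(1+\mathcal N(\varepsilon;Q,H)\big).$$
Letting $\varepsilon\downarrow\mu_j$ gives $\nu_{M_1j+1}\le C\mu_j$. Together with (4), this proves the theorem with $M=2(M_1+1)$. ∎

### 3.2 Lower bound on convex domains

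Define the decay exponent $\beta_\lambda=\sup\{\beta:\lambda_j=O(j^{-\beta})\}\in[1,\infty]$, and define $\beta_\mu,\beta_\nu$ in the same way.

**Theorem 3.4.** *Let $\mathcal X$ be any bounded convex domain, $\mathcal T$ elliptic of order $k$, and $K$ admissible. Then*
$$\beta_\mu=\beta_\nu\le\beta_\lambda-\frac{2k}d .$$

Rotations no longer preserve the domain, so we replace spherical harmonics by localized functions. For $\omega\in\mathbb S^{d-1}$, let $y\in\mathbb R^{d-1}$ be orthonormal coordinates of the projection of $\theta$ onto $\omega^\perp$. By the multinomial theorem, the functions
$$\phi^n_{\omega\gamma}(\theta)=\binom n\gamma^{1/2}y^\gamma\langle\theta,\omega\rangle^{n-|\gamma|},\qquad\binom n\gamma=\frac{n!}{\gamma!\,(n-|\gamma|)!},\qquad|\gamma|\le n,$$
form an orthonormal basis of $H(t^n)$. The two elementary lemmas used below are in Appendix B.

*Proof.* By (4), it suffices to show that for $0<q<q'\le1$,
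$$\sum_j\mu_j^q<\infty\quad\Longrightarrow\quad\sum_j\nu_j^{q'}<\infty .$$
Assume the left side. Constants may now depend on $K,q,q'$, but not on the scale $N$ below.

Fix a large integer $N_0>k$. Split the terms of (3) with $n\ge N_0$ into blocks $n\in\{N,N+2,\dots,3N-2\}$, where $N$ runs over the numbers $3^iN_0$ and $3^i(N_0+1)$, $i\ge0$. Let $K^{[N]}$ be the sum of one block and $\kappa$ the sum of its kernels $\kappa_n$. Lemma 2.2(c) gives
$$c\,\kappa t^N\preceq K^{[N]}\preceq C\kappa t^{3N}. \tag{10}$$

Put $h=N^{-1/2}$ and $\rho(\theta,\omega)=h^{-1}(1-\langle\theta,\omega\rangle^2)^{1/2}$. Let $\Xi$ be a maximal $h$-separated subset of the sphere. For $\omega\in\Xi$, let $U_\omega$ and $U'_\omega$ be the parts of $\mathcal X\setminus\{0\}$ where $|\theta-\omega|\le h$ and $|\theta-\omega|\le2h$, respectively. Define
$$W_\omega(g)=\int_{U_\omega}G_h[g],\qquad W'_\omega(g)=\int_{U'_\omega}G_h[g].$$
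These forms are finite on $H(\kappa)\subset H_N$ by Lemma 2.2(b).

*Step 1: a local estimate.* In the coordinates $(\log r,y)$ on $U'_\omega$, write
$$r^k\mathcal T=\sum_{|\alpha|\le k}\mathcal T_\alpha\partial_y^\alpha,\qquad\mathcal T_\alpha=\sum_{a\le k-|\alpha|}c_{a,\alpha}(x)E^a .$$
The coefficients are bounded. By ellipticity, $|c_{k,0}|$ and $|c_{0,ke_1}|$ are bounded below. Lemma B.2(c) gives the pointwise bound
$$\sum_{|\alpha|\le k}h^{-2|\alpha|}|\mathcal T_\alpha g|^2\le Cr^{2k}\sum_{|\gamma|\le k}|\mathcal T(g\phi^N_{\omega\gamma})|^2 .$$
The terms $\alpha=0$ and $\alpha=ke_1$ verify the hypotheses of Lemma B.1 in case (i). Hence
$$W_\omega(g)\le C\sum_{|\gamma|\le k}\|\mathcal T(g\phi^N_{\omega\gamma})\|^2_{0,U'_\omega}. \tag{11}$$

*Step 2: decoupling the directions.* Let $V\subset H(\kappa)$ be finite-dimensional, and put $\mathcal W=\sum_{\omega\in\Xi}S_q(W_\omega,V)<\infty$. Each $U'_\omega$ is covered by the boundedly many $U_{\omega'}$ with $|\omega-\omega'|\le3h$. Thus $\sum_\omega S_q(W'_\omega,V)\le C\mathcal W$.

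For $D>4$, each $\omega\in\Xi$ has at most $CD^{d-1}$ points $\omega'\in\Xi$ with $\rho(\omega,\omega')\le D$. We can therefore split $\Xi$ into at most $CD^{d-1}$ classes, in each of which distinct points satisfy $\rho>D$. Within a class, the sets $U'_\omega$ are disjoint.

Fix a class and $|\gamma|\le k$. Consider the operator matrix $A:\bigoplus_\omega V\to\bigoplus_{\omega'}L^2(U'_{\omega'})$, indexed by this class, with blocks
$$A_{\omega'\omega}g=\mathcal T(g\phi^N_{\omega\gamma})\big|_{U'_{\omega'}} .$$
By Lemma B.2(b) and Schur's test, the Gram matrix of the functions $\phi^N_{\omega\gamma}$ in $H(t^N)$ has bounded norm. By (10), the map $(g_\omega)\mapsto\sum_\omega g_\omega\phi^N_{\omega\gamma}$ is then uniformly bounded into $H$. It follows that $S_q(A)\le C\sum_j\mu_j^q\le C$.

Lemma B.2(b) and (2) also give
$$\|A_{\omega'\omega}g\|^2\le Ce^{-2\rho(\omega',\omega)}W'_{\omega'}(g).$$
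Write the diagonal part of $A$ as $A$ minus its off-diagonal part. By (F4),
$$\sum_\omega S_q(A_{\omega\omega})\le C+\epsilon(D)\sum_{\omega'}S_q(W'_{\omega'},V),$$
where $\epsilon(D)\to0$ as $D\to\infty$, uniformly in $N$. Summing over classes and $\gamma$, and using (11), we get
$$\mathcal W\le CD^{d-1}+C\epsilon(D)\mathcal W .$$
A large fixed $D$ gives $\mathcal W\le C$. Since $V$ was arbitrary,
$$\sum_{\omega\in\Xi}S_q(W_\omega,H(\kappa))\le C. \tag{12}$$

*Step 3: summing the blocks.* By Lemma B.2(a) and (2),
$$\|g\phi^{3N}_{\omega\gamma}\|^2_{k,U_\omega}\le\frac{C^{1+|\gamma|}}{\gamma!}W_\omega(g).$$
The sets $U_\omega$ cover $\mathcal X\setminus\{0\}$. On each of them, expand $t^{3N}$ in the basis centered at $\omega$. Then (10), (F4) and (12) yield
$$S_q\big(\Sigma,H(K^{[N]})\big)\le C\sum_\gamma\Big(\frac{C^{|\gamma|}}{\gamma!}\Big)^q\sum_\omega S_q(W_\omega,H(\kappa))\le C .$$

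Since $\Phi$ is locally Lipschitz,
$$2\sum_n\kappa_n(r,r)(1-t^n)=\|\Phi(r\theta)-\Phi(r\theta')\|^2\le C(1-t)$$
for bounded $r$. Taking $t=1-1/N$ gives $\kappa(r,r)\le C/N$. A unit vector $u\in H(K^{[N]})$ therefore satisfies $\|u\|_0^2\le C/N$ and $\|u\|_{k+1}\le C$. Sobolev interpolation gives $\Sigma(u)\le CN^{-1/(k+1)}$, and so
$$S_{q'}\big(\Sigma,H(K^{[N]})\big)\le CN^{-(q'-q)/(k+1)} .$$
This is summable over the blocks.

*Step 4: the terms $n<N_0$.* Let $(\phi_\gamma)$ be an orthonormal basis of $H(t^n)$, so that $\sum_\gamma\phi_\gamma^2=1$. By ellipticity,
$$|E^kg|^2\le Cr^{2k}\sum_\gamma|\mathcal T(g\phi_\gamma)|^2+C\sum_{a<k}|E^ag|^2 .$$
Apply Lemma B.1 in case (ii), with a small fixed $h$, to the nonempty shells $U_i=\{x\in\mathcal X:2^{-i-1}<r\le2^{-i}\}$. On a subspace of $H(\kappa_n)$ whose codimension is bounded independently of $i$, we obtain
$$\|g\phi_\gamma\|^2_{k,U_i}\le C\sum_{\gamma'}Q(g\phi_{\gamma'}).$$
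The form on the right has finite $S_q$. Every eigenvalue of the form on the left is at most $C2^{-id}$, because $H$ embeds in $C^k(\overline{\mathcal X})$. The form on the left therefore has $S_q\le C$ and $S_{q'}\le C2^{-id(q'-q)}$ on $H(\kappa_n)$. Summing over $i$ and $\gamma$ shows that $S_{q'}(\Sigma,H(\kappa_nt^n))<\infty$.

Subadditivity in the kernel completes the proof. ∎

## 4 Examples

All three examples use the network of [1] with one hidden layer, so $L=1$ and $b=0$. The domain $\mathcal X$ is any bounded convex domain. With $w\sim N(0,I_d)$, define
$$F_\sigma\psi(x)=\mathbb E\Big[\psi_0(w)\sigma(w\cdot x)+\sum_{i=1}^d\psi_i(w)\,x_i\sigma'(w\cdot x)\Big]$$
for square-integrable $\psi=(\psi_0,\dots,\psi_d)$. Then $\lambda_j=s_j(F_\sigma)^2$ and $\mu_j=s_j(\mathcal TF_\sigma)^2$, and $F_\sigma$ is linear in $\sigma$. The integral operator of $\mathcal T_x\mathcal T_{x'}K$ is $\mathcal I_{\mathcal T}=(\mathcal TF_\sigma)(\mathcal TF_\sigma)^*$.

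Let $C_b^\infty$ be the Fréchet space of smooth functions on $\mathbb R$ that are bounded together with each derivative. Suppose $\sigma\in C_b^\infty$ and $\sigma^{(n)}(0)\ne0$ for all $n\ge0$. Differentiating the first component of $(\mathcal TF_\sigma)^*f$ at $w=0$ shows that
$$\mathcal I_{\mathcal T}f=0\quad\Longrightarrow\quad\int_{\mathcal X}f\,\mathcal Tx^\alpha\,dx=0\ \text{ for all }\alpha. \tag{13}$$

### 4.1 The gain cannot be increased

**Proposition 4.1.** *Let $s>k+1$ be a non-integer and $\sigma(z)=\sum_{n\ge1}2^{-n(s+1)}\sin(2^nz)$. Then Assumption 1 holds, $\lambda_j\asymp j^{-1-2s/d}$, and $\mu_j\le Cj^{2k/d}\lambda_j$ for every $\mathcal T$ of order $k$. Thus the exponent $2k/d$ in Theorems 3.2 and 3.4 is optimal for each operator they cover.*

*Proof.* The Weierstrass function $\sigma'$ has finite Hölder norm of order $s$ on $\mathbb R$, which gives Assumption 1. Fix $a\le k$. Replace the $a$-th derivatives of the features by their Taylor polynomials on cubes of side $j^{-1/d}$. This approximates $\nabla^aF_\sigma$ by an operator of rank $O(j)$ with Hilbert–Schmidt error $O(j^{-(s-a)/d})$. Hence
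$$\lambda_j\le Cj^{-1-2s/d},\qquad\nu_j\le Cj^{-1-2(s-k)/d}.$$

It remains to bound $\lambda_j$ from below. Choose a ball $B\subset\mathcal X$ on which $|x_1|\ge c$, with radius at most one tenth of the norm of its center. For $x,x'\in B$, we have $|2^nx+2^Nx'|\ge c2^N$ for all $n$, and $|2^nx-2^Nx'|\ge c2^N$ for $n\ne N$. The identity
$$\mathbb E\cos(w\cdot v)\cos(w\cdot v')=\tfrac12\big(e^{-|v-v'|^2/2}+e^{-|v+v'|^2/2}\big)$$
therefore gives
$$\mathbb E\big[\sigma'(w\cdot x)\cos(2^Nw\cdot x')\big]=\tfrac12\,2^{-Ns}e^{-4^N|x-x'|^2/2}+O(e^{-c4^N}). \tag{14}$$

Fix a large constant $A$. Let $x^1,\dots,x^J$ be the points of $A2^{-N}\mathbb Z^d$ whose $2^{-N}$-neighborhoods lie in $B$, so $J\asymp2^{Nd}$. For $|v|\le2^{-N}$, evaluate (14) at the pairs $(x^i+v,x^{i'})$. For large $N$, the resulting matrix has diagonal entries at least $2^{-Ns}/4$. Its off-diagonal absolute row and column sums are at most $2^{-Ns}/8$. Its least singular value is thus at least $2^{-Ns}/8$.

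For $e\in\mathbb R^J$, take $\psi_1=\sum_ie_i\cos(2^Nw\cdot x^i)$ and set the other components to zero. The same identity gives $\|\psi\|\le C|e|$. Integrating over $v$ gives $\|F_\sigma\psi\|_0^2\ge c2^{-N(2s+d)}|e|^2$. Hence $\lambda_J\ge cJ^{-1-2s/d}$, and monotonicity extends this to all indices. ∎

### 4.2 A coercive operator can accelerate the decay

**Theorem 4.2.** *Let*
$$\sigma(z)=\max\{0,z\}^6+\cos z+\sin z,\qquad\mathcal Tu=-\operatorname{div}(xx^{\mathsf T}\nabla u)+6(d+6)u .$$
*Then Assumption 1 holds with $k=2$, all hypotheses stated for (1) hold, and $\mathcal I_{\mathcal T}$ is injective. Nevertheless,*
$$\lambda_j\ge c\,j^{-(d+12)/(d-1)},\qquad\mu_j\le C\exp(-c\,j^{1/d}\log j).$$

*Proof.* We have $\sigma\in C^5$ with polynomially bounded derivatives. Integration by parts shows that $\mathcal T$ is symmetric and $\langle\mathcal Tv,v\rangle\ge6(d+6)\|v\|_0^2$ on $C_0^\infty(\mathcal X)$. Moreover,
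$$\mathcal T=-(E+d+6)(E-6).$$
Write $\sigma=\sigma_0+\sigma_1$ with $\sigma_0(z)=\max\{0,z\}^6$. All features of $\sigma_0$ are positively homogeneous of degree $6$ in $x$. Hence $\mathcal TF_\sigma=\mathcal TF_{\sigma_1}$.

Replace $\sigma_1$ by its Taylor polynomial of degree $n$. This approximates $F_{\sigma_1}$ and $\mathcal TF_{\sigma_1}$ by operators of rank at most $\binom{n+d}d$. Since $(\mathbb E|w|^{2n+2})^{1/2}\le C^nn^{n/2}$, the errors are at most $C^nn^{-n/2}$. Both operators therefore have singular values at most $C\exp(-cj^{1/d}\log j)$.

The first component of $F_{\sigma_0}$ has kernel $c\,(rr')^6\sum_\ell\eta_\ell^2d_\ell P_\ell(t)$, where $\eta_\ell$ are the Funk–Hecke coefficients of $\sigma_0$. They satisfy $|\eta_\ell|\asymp\ell^{-6-d/2}$ for large odd $\ell$ [19, Appendix D.2]. On any fixed spherical shell, the $j$-th eigenvalue of this kernel is thus at least $cj^{-(d+12)/(d-1)}$. Finitely many rotated copies of $\mathcal X$ cover some shell, so (F1) gives the same bound on $\mathcal X$. The inequality $s_j(F_\sigma)\ge s_{2j-1}(F_{\sigma_0})-s_j(F_{\sigma_1})$ now gives the bound on $\lambda_j$.

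Finally, suppose $\mathcal I_{\mathcal T}f=0$, and apply (13) to $\sigma_1$. Since $\mathcal Tx^\alpha=-(|\alpha|+d+6)(|\alpha|-6)x^\alpha$, the function $|x|^8f$ is orthogonal to all polynomials. Hence $f=0$. ∎

The principal symbol here is $-\langle x,\xi\rangle^2$, which vanishes in all tangential directions. Thus symmetry and coercivity cannot replace the symbol hypotheses of Theorems 3.2 and 3.4.

### 4.3 The index cannot be kept fixed

Put $D_n=\binom{n+d}d$.

**Theorem 4.3.** *Let $\mathcal T=-\Delta$. For every $\sigma$ in a dense $G_\delta$ subset of $C_b^\infty$, the operator $\mathcal I_{\mathcal T}$ is injective, and for infinitely many $n$,*
$$\mu_{D_{n-2}+1}<e^{-n^2/\log n},\qquad\lambda_{D_n}>e^{-n\log^2n}. \tag{15}$$
*In particular, $\liminf_j\mu_j/\lambda_j^A=0$ for every $A>0$.*

Thus (1) fails with every constant for activations arbitrarily close to $\tanh$. Since $D_n-D_{n-2}\asymp D_n^{1-1/d}$, the index $Mj$ in Theorem 3.2 cannot be replaced by $j+o(j^{1-1/d})$ either.

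*Proof.* The condition that $\sigma^{(n)}(0)\ne0$ for all $n$ defines a dense $G_\delta$ set. It implies injectivity by (13), because $\Delta$ maps the polynomials onto themselves.

Singular values depend continuously on $\sigma$, so (15) is an open condition for each $n$. By Baire's theorem, it suffices to find, for a dense set of $\sigma_0$, a sequence $\sigma_n\to\sigma_0$ such that $\sigma_n$ satisfies (15) at $n$ for all large $n$.

We may assume that $\|\sigma_0^{(a)}\|_\infty\le C\Omega^a$ for some $\Omega\ge1$ and all $a$. Indeed, convolution with a band-limited Schwartz approximate identity converges in $C_b^\infty$, and Bernstein's inequality gives this bound.

Take the Taylor polynomial of $\sigma_0$ of degree $n$ at zero. Replace each coefficient of modulus below $n^{-2n}$ by $n^{-2n}$, and call the result $p_n(z)=\sum_{a\le n}c_az^a$. Put $R_n=n/(10\Omega)$. For fixed $a$ and $|z|\le R_n$,
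$$|(p_n-\sigma_0)^{(a)}(z)|\le C\Omega^a\frac{(n/10)^{n+1-a}}{(n+1-a)!}+2(n+1)n^{a-n}\longrightarrow0 .$$
Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. Then
$$\sigma_n=\sigma_0+\chi(\cdot/R_n)(p_n-\sigma_0)\longrightarrow\sigma_0\qquad\text{in }C_b^\infty .$$

The difference $\sigma_n-p_n$ vanishes on $\{|z|\le R_n/2\}$. Since $|c_a|\le C\Omega^a/a!$, its derivatives up to order three are bounded by $Ce^{\Omega|z|}$, uniformly in $n$. For $x\in\mathcal X$, the inequality $|w\cdot x|>R_n/2$ forces $|w|\ge cn$. The Gaussian tail therefore gives
$$\|F_{\sigma_n}-F_{p_n}\|+\|\Delta F_{\sigma_n}-\Delta F_{p_n}\|\le Ce^{-cn^2}. \tag{16}$$
The range of $\Delta F_{p_n}$ consists of polynomials of degree at most $n-2$. Its rank is at most $D_{n-2}$, so (16) proves the first inequality in (15).

For the second, write
$$p_n(w\cdot x)=\sum_{|\alpha|\le n}c_{|\alpha|}\frac{|\alpha|!}{\alpha!}\,w^\alpha x^\alpha .$$
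The coefficient vector of a polynomial of degree at most $n$ has norm at most $e^{Cn}$ times the polynomial's $L^2$ norm on a fixed cube. This follows by expanding in products of Legendre polynomials. Apply this in both $w$ and $x$. Since $|c_a|\ge n^{-2n}$, we get $s_{D_n}(F_{p_n})\ge n^{-2n}e^{-Cn}$. Together with (16), this proves the second inequality. ∎

## 5 Conclusion

The comparison $\mu_j\ge c\lambda_j$ fails in general, and a symmetric coercive operator can strengthen the spectral bias drastically. The trend observed in the experiments of [1] nevertheless has a rigorous form for all depths and all activations satisfying Assumption 1. On a centered ball, an elliptic or constant-coefficient operator of order $k$ behaves like the $H^k$ loss and gains a factor $j^{2k/d}$, up to a dilation of the index. No larger power holds for all activations.

On general convex domains we have treated only elliptic operators and decay exponents, so Theorem 3.4 gives no rate comparison when $\beta_\lambda=\infty$. We also do not know whether, for elliptic operators, the index $Mj$ can be reduced to $(1+o(1))j$. As in [1], boundary terms of the loss are not included.

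## Appendix A. Admissibility of the NTK

*Proof of Lemma 2.1.* Nonnegative constants and $\langle x,x'\rangle=rr't$ are admissible. So are sums and products of admissible kernels, by taking direct sums and tensor products of feature maps.

Let $K$ be admissible, and let $Z$ be a centered Gaussian process with covariance $K$. Let $\varphi\in C^{k+1}(\mathbb R)$ have polynomially bounded derivatives. It suffices to show that $\tilde K(x,x')=\mathbb E[\varphi(Z(x))\varphi(Z(x'))]$ is admissible.

Realize $Z(x)$ as the image of $\Phi(x)$ under an isonormal Gaussian process. Then $x\mapsto Z(x)$ is $C^{k+1}$ into every $L^m$ with $m<\infty$. We have
$$\varphi(Z(x'))-\varphi(Z(x))=\big(Z(x')-Z(x)\big)\int_0^1\varphi'\big((1-\tau)Z(x)+\tau Z(x')\big)\,d\tau .$$
As $x'\to x$, the integral tends to $\varphi'(Z(x))$ in probability. Its moments are bounded, so it converges in every $L^m$. Thus $\varphi(Z)$ is $C^1$ into every $L^m$, with derivative $\varphi'(Z)\nabla Z$. Iteration and Hölder's inequality show that it is a $C^{k+1}$ feature map for $\tilde K$.

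Put $v(r)=K(x,x)^{1/2}$, and let $\varphi_i(r)$ be the normalized Hermite coefficients of $z\mapsto\varphi(v(r)z)$. Mehler's formula gives
$$\tilde K(x,x')=\sum_{i\ge0}\frac{\varphi_i(r)}{v(r)^i}\,\frac{\varphi_i(r')}{v(r')^i}\,K(x,x')^i .$$
If $v(r)=0$, the quotients with $i\ge1$ are read as zero. Every term has the form (3). On the diagonal, the resulting double series has nonnegative terms and a finite sum. By Cauchy–Schwarz it converges absolutely everywhere, so it may be regrouped in powers of $t$. ∎

## Appendix B. Auxiliary results

For $U\subset\mathcal X\setminus\{0\}$, let $U^h$ be the set of $x'\in\mathcal X$ with $|x'-x|\le h|x|/2$ for some $x\in U$. The directions of such $x$ and $x'$ differ by at most $h$.

**Lemma B.1.** *Given $C_0$, there are $h_0,c,C>0$ with the following property. Let $h\le h_0$, let $U$ be a Borel set, and let $g\in C^k(0,\infty)$ and $f\ge0$ satisfy*
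$$|E^kg|^2\le r^{2k}f+C_0\sum_{a<k}|E^ag|^2\qquad\text{on }U^h .$$
*Suppose that one of the following holds.*

*(i) $h^{-2k}|g|^2\le r^{2k}f$ on $U^h$.*

*(ii) $g$ vanishes at every point of $U^h$ with $\log r\in ch\mathbb Z$.*

*Then $\int_UG_h[g]\le C\int_{U^h}f$.*

*Proof.* Fix affinely independent points $z_0,\dots,z_d\in\mathcal X$. Their simplex has positive width. Hence, for some $c_1>0$, every $x=r\theta$ has an index $i$ with $|\langle z_i-x,\theta\rangle|\ge c_1$. For $x\in U$ and the first such $i$, put
$$x_\tau=x+\frac{\tau h|x|}{2\operatorname{diam}\mathcal X}(z_i-x),\qquad0\le\tau\le1 .$$
For small $h$, convexity gives $x_\tau\in U^h$. Also, $s=\log|x_\tau|$ moves monotonically, with speed comparable to $h$, through an interval $J$.

Since $E=d/ds$, the one-dimensional Sobolev inequality gives
$$m:=\max_J\sum_{a<k}h^{2(a-k)}|E^ag|^2\le\frac C{|J|}\int_J\big(h^{-2k}|g|^2+|E^kg|^2\big)\,ds .$$
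In case (ii), a small $c$ ensures that $g$ has $k$ zeros in $J$. By Rolle's theorem, the first term of the integrand can then be omitted. In both cases, the hypotheses give
$$m\le C|x|^{2k}\int_0^1f(x_\tau)\,d\tau+Ch^2m .$$
Absorb the last term, and use the hypothesis at $x$ for the derivative of order $k$. This yields
$$G_h[g](x)\le Cf(x)+C\int_0^1f(x_\tau)\,d\tau .$$
For fixed $i$ and $\tau$, the map $x\mapsto x_\tau$ differs from the identity by a map with Lipschitz constant $O(h)$. It is therefore injective with Jacobian at least $1/2$. Integrating over $U$ proves the lemma. ∎

**Lemma B.2.** *Let $N$ be large, and let $h$ and $\rho$ be as in Section 3.2. The following bounds hold uniformly in $N$ and $\omega$.*

*(a) On $\{|\theta-\omega|\le h\}$, the derivatives of $\phi^{3N}_{\omega\gamma}$ of order $i\le k$ are at most $C^{1+|\gamma|}(\gamma!)^{-1/2}h^{-i}$.*

*(b) For $|\gamma|\le k$, the derivatives of $\phi^N_{\omega\gamma}$ of order $i\le k$ at any $\theta$ are at most $Ch^{-i}e^{-\rho(\theta,\omega)}$. Moreover, $|\langle\phi^N_{\omega\gamma},\phi^N_{\omega'\gamma}\rangle_{H(t^N)}|\le Ce^{-\rho(\omega',\omega)}$.*

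*(c) On $\{|\theta-\omega|\le2h\}$, the matrix $\big(h^{|\alpha|}\partial_y^\alpha\phi^N_{\omega\gamma}\big)_{|\alpha|,|\gamma|\le k}$ has a bounded inverse.*

*Proof.* Near $\omega$, in the variable $z=y/h$,
$$\phi^n_{\omega\gamma}=\binom n\gamma^{1/2}h^{|\gamma|}z^\gamma\big(1-|z|^2/N\big)^{(n-|\gamma|)/2}.$$
For $n\le3N$ we have $\binom n\gamma h^{2|\gamma|}\le3^{|\gamma|}/\gamma!$, and the last factor is bounded in $C^k(\{|z|\le2\})$. This proves (a).

For $n=N$ and $|\gamma|\le k$, these functions converge in $C^k(\{|z|\le2\})$ to $z^\gamma e^{-|z|^2/2}/\sqrt{\gamma!}$. At each point, the $k$-jets of the limits form a basis of all $k$-jets. Compactness gives (c).

For (b), regard $\phi=\phi^N_{\omega\gamma}$ as a homogeneous polynomial on $\mathbb C^d$, and put $\rho=\rho(\theta,\omega)$. For $\zeta$ in the complexification of $\theta^\perp$ with $|\zeta|\le h$,
$$|y(\theta+\zeta)|\le h(1+\rho),\qquad|\langle\theta+\zeta,\omega\rangle|\le\sqrt{1-h^2\rho^2}+h^2\rho\le e^{h^2(\rho-\rho^2/2)} .$$
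Hence, for $N\ge2k$,
$$|\phi(\theta+\zeta)|\le(1+\rho)^ke^{\rho-\rho^2/4}\le Ce^{-\rho}.$$
In the chart $\zeta\mapsto(\theta+\zeta)/\sqrt{1+\zeta\cdot\zeta}$, the restriction of $\phi$ to the sphere is $\phi(\theta+\zeta)(1+\zeta\cdot\zeta)^{-N/2}$. The last factor is bounded, so Cauchy's estimates give the derivative bounds.

Finally, the inner product in (b) equals $\binom N\gamma^{-1/2}$ times the coefficient of $\zeta^\gamma$ in $\phi(\omega'+\zeta)$. Since $\binom N\gamma^{-1/2}\le Ch^{|\gamma|}$, Cauchy's estimates bound it as claimed. ∎
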